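# Rigidity of the correspondence between enlargements and representative functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Csetnek constructed an order reversing bijection between the closed enlargements of a maximally positive set $A$ in a Banach SSD space and its representative functions. We determine all such bijections when $A$ is uniformly positive on bounded sets and the quadratic form is negative definite on some plane. The representative functions may belong to any coercive maximally positive set in a second space. Each bijection is the known one followed by a projective transformation which is conformal on $A$. Thus the inclusion order of the enlargements determines the cross-ratios of the quadratic form on $A$. For a generic maximally monotone operator on $\mathbb R^n$, $n\ge2$, the known bijection is the only one. We also show that, for coercive sets with more than one closed enlargement, an order preserving bijection can exist only in reflexive spaces.

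## 1 Introduction

Svaiter [15] attached a family of enlargements to every maximally monotone operator, and Burachik and Svaiter [9] matched its closed members with the convex functions representing the operator. Boţ and Csetnek [6] extended this correspondence to the Banach SSD spaces of Simons [14]. For a maximally $q$-positive set $A$, their main theorem gives a bijection $E\mapsto\Lambda_E$ from the family $\mathbb E_c(A)$ of closed enlargements onto the family $\mathcal H(A)$ of representative functions. This bijection reverses the order. Later work has treated the representability of positive sets [11], additive enlargements [8], and operators for which both families are singletons [1].

In this article we strengthen the existence of one bijection to a description of all of them. To our knowledge this question has not been treated, even for monotone operators on $\mathbb R^n$. The closest results concern classes of convex functions in which no positive set appears. Artstein-Avidan and Milman found the order isomorphisms of the lower semicontinuous convex functions on $\mathbb R^n$ [3], and of the nonnegative ones vanishing at the origin [4]. Versions on convex domains and in Banach spaces are given in [2, 10, 12]. For $n\ge2$, the classification in [4] is the case $A=\{0\}$ of our main theorem.

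In Section 2 we state the results needed from [6] and our hypotheses, and we encode enlargements by cones in $B\times\mathbb R^2$. Section 3 contains a linearization tool for such cones, valid in arbitrary Banach spaces and also for weak$^*$ closed cones.

In Section 4 we prove the main result, Theorem 10. It identifies the order reversing bijections $\mathbb E_c(A)\to\mathcal H(A')$ with projective transformations that are conformal on $A$. No compatibility with the quadratic forms is assumed: it follows from the order alone. In finite dimensions the theorem covers all strictly and maximally monotone operators on $\mathbb R^n$, $n\geq 2$. It has three hypotheses which the existence statement in [6] does not need, and we show that none can be omitted. We then deduce that $E\mapsto\Lambda_E$ is generically the only order reversing bijection.

In Section 5 we turn to order preserving bijections and obtain a characterization of reflexivity.

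## 2 Preliminary notions and results

All spaces are real. An *isomorphism* of Banach spaces is a continuous linear bijection. We write $\operatorname{co}$ for the convex hull, $\operatorname{cone}$ for the generated convex cone and $\delta_C$ for the indicator function of $C$. The *ray* of $z\ne0$ is $\{sz:s>0\}$. A bijection is called *order preserving* or *order reversing* when both it and its inverse have that property.

**Definition 1** (cf. [14, 6]). (i) A *Banach SSD space* is a nonzero Banach space $B$ with a continuous symmetric bilinear form $\lfloor\cdot,\cdot\rfloor$ such that $q(b):=\frac12\lfloor b,b\rfloor\ge-\frac12\|b\|^2$. We define $\iota:B\to B^*$ by $\iota(b)=\lfloor\cdot,b\rfloor$.

(ii) A nonempty set $A\subseteq B$ is *$q$-positive* if $q(a-c)\ge0$ for all $a,c\in A$. It is *maximally $q$-positive* if, in addition, it contains every $b$ satisfying $q(b-a)\ge0$ for all $a\in A$. Such a set is closed.

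(iii) The family $\mathbb E_c(A)$ consists of the nondecreasing multifunctions $E:\mathbb R_+\rightrightarrows B$ with closed graph and $A\subseteq E(0)$ which obey the *transportation formula*. This means that, whenever $b^i\in E(\varepsilon_i)$, $\alpha_i\ge0$ and $\alpha_1+\alpha_2=1$,
$$\varepsilon:=\alpha_1\varepsilon_1+\alpha_2\varepsilon_2+\alpha_1\alpha_2q(b^1-b^2)\ge0\quad\text{and}\quad\alpha_1b^1+\alpha_2b^2\in E(\varepsilon).$$
The family is ordered by inclusion of graphs. We call $E$ *additive* if $q(b^1-b^2)\ge-\varepsilon_1-\varepsilon_2$ whenever $b^i\in E(\varepsilon_i)$.

(iv) The family $\mathcal H(A)$ consists of the convex lower semicontinuous functions $h:B\to\mathbb R\cup\{+\infty\}$ with $h\ge q$ on $B$ and $h=q$ on $A$. It is ordered pointwise.

Put $h^@(b)=\sup_{c\in B}\{\lfloor b,c\rfloor-h(c)\}$ and $\Phi_A(b)=\sup_{a\in A}\{\lfloor a,b\rfloor-q(a)\}$.

**Theorem 1** (Boţ and Csetnek [6, Section 4]). *Let $A$ be maximally $q$-positive in a Banach SSD space.*

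*(i) The formula $\Lambda_E(b)=q(b)+\inf\{\varepsilon\ge0:b\in E(\varepsilon)\}$ defines a bijection $\mathbb E_c(A)\to\mathcal H(A)$, and $E(\varepsilon)=\{\Lambda_E\le q+\varepsilon\}$. In particular, this bijection is order reversing.*

*(ii) The smallest element of $\mathcal H(A)$ is $\Phi_A$, and $h^@\in\mathcal H(A)$ for all $h\in\mathcal H(A)$.*

*(iii) An enlargement $E\in\mathbb E_c(A)$ is additive if and only if $\Lambda_E^@\le\Lambda_E$.*

**Definition 2.** A $q$-positive set $A$ is called

(i) *coercive*, if there are $b_0\in\operatorname{co}A$, $\gamma>0$ and $\mu\in\mathbb R$ with $q(a-b_0)\ge\gamma\|a\|-\mu$ for all $a\in A$;

(ii) *strictly $q$-positive*, if $q(c-a)>0$ for all distinct $a,c\in A$;

(iii) *uniformly $q$-positive* (on bounded sets), if for all $R,\eta>0$ there is $M>0$ such that
$$\|c-a\|\le\eta+Mq(c-a)\qquad\text{for all }a,c\in A\text{ with }\|a\|\le R.\tag{1}$$

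Property (iii) implies both (i) and (ii).

**Example 2.** Let $X$ be a nonzero Banach space. Give $B=X\times X^*$ the Euclidean product norm and the quadratic form $q(x,x^*)=\langle x,x^*\rangle$. Here $q$-positive means monotone. Since $\|\iota(a)\|=\|a\|$, a monotone set $A$ is coercive exactly when its Fitzpatrick function $\Phi_A$ is bounded above near some point of $\operatorname{co}A$. The graph of the duality mapping is always coercive. The graph of a strongly monotone Lipschitz operator is uniformly $q$-positive.

**Lemma 3.** *If $\dim B<\infty$, every strictly and maximally $q$-positive set is uniformly $q$-positive.*

**Proof.** Otherwise there are $\eta>0$ and $a_n,c_n\in A$, with $(a_n)$ bounded, such that $\|c_n-a_n\|>\eta+nq(c_n-a_n)$. Put $\lambda_n=\eta/\|c_n-a_n\|\in(0,1)$ and $b_n=a_n+\lambda_n(c_n-a_n)$. Then $\lambda_nq(c_n-a_n)\le\eta/n$. We may assume that $a_n\to a\in A$ and $b_n\to b$. For $c\in A$,
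$$q(b_n-c)=(1-\lambda_n)q(a_n-c)+\lambda_nq(c_n-c)-\lambda_n(1-\lambda_n)q(c_n-a_n)\ge-\eta/n.$$
Hence $b\in A$. But $\|b-a\|=\eta$ and $q(b-a)=\lim\lambda_n^2q(c_n-a_n)=0$, a contradiction. ∎

We next use the classical light cone model of conformal geometry. Equip $V=B\times\mathbb R\times\mathbb R$ with the sum norm and the form
$$\beta\big((b_1,r_1,t_1),(b_2,r_2,t_2)\big)=r_1t_2+r_2t_1-\lfloor b_1,b_2\rfloor.$$
Write $\hat b=(b,q(b),1)$, $\hat A=\{\hat a:a\in A\}$ and $e=(0,1,0)$. Let $t(v)$ be the last coordinate of $v$. Then
$$\beta(\hat b,\hat c)=q(b-c),\qquad\beta(e,v)=t(v).$$
A vector $v$ is *null* if $\beta(v,v)=0$. For a maximally $q$-positive set $A$ define
$$K=\overline{\operatorname{cone}}\,(\hat A\cup\{e\}),\qquad L=\{v\in V:\beta(v,k)\ge0\text{ for all }k\in K\}.$$
We have $K\subseteq L$, and we denote by $[K,L]$ the lattice of closed convex cones between them. These two cones are analogues of the convex hull and the invisible domain of anti-de Sitter geometry (see [5]).

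**Lemma 4.** *Let $A$ be maximally $q$-positive.*

*(i) The map $h\mapsto C_h:=\overline{\operatorname{cone}}\,(\operatorname{epi}h\times\{1\})$ is an order reversing bijection $\mathcal H(A)\to[K,L]$, and $C_{\Phi_A}=L$.*

*(ii) We have $\beta(v,v)\ge0$ on $L$. Every null $v\in L$ with $t(v)=1$ belongs to $\hat A$.*

*(iii) If $A$ is coercive, there is $u\in K\cap\operatorname{int}L$ with $\beta(u,k)\ge\|k\|$ for all $k\in K$.*

**Proof.** (i) By definition, $t\ge0$ on $L$ and the section of $L$ at $t=1$ is $\operatorname{epi}\Phi_A$. Let $C\in[K,L]$. Since $C\supseteq\hat A$, the set $C\cap\{t>0\}$ is dense in $C$. Thus $C$ is determined by its section at $t=1$. This section is closed, convex and stable under adding $\mathbb R_+e$. It contains $\hat A$ and lies in the section of $L$, so it is the epigraph of a member of $\mathcal H(A)$.

Conversely, for $h\in\mathcal H(A)$ the cone $C_h$ has section $\operatorname{epi}h$. It contains $\hat A$ and $e=\lim(\hat a+ne)/n$, and it lies in $L$ because $h\ge\Phi_A$.

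(ii) For $v=(b,r,1)\in L$ we have $\beta(v,v)=2(r-q(b))\ge0$. The inequality extends to $L$ by homogeneity and density. If $r=q(b)$, then $q(b-a)=\beta(v,\hat a)\ge0$ for all $a\in A$, so $b\in A$.

(iii) For large $s$, the vector $u=\hat b_0+se$ lies in $K$ and satisfies $\beta(u,\hat a)=q(a-b_0)+s\ge\gamma\|a\|+1$ on $A$. Since
$$q(a)=\beta(u,\hat a)-s+\lfloor a,b_0\rfloor-q(b_0),$$
the norm $\|\hat a\|$ is at most a constant times $\beta(u,\hat a)$. Also $\beta(u,e)=1$. After rescaling $u$, the required inequality holds on $\hat A\cup\{e\}$, hence on $K$. It implies $u\in\operatorname{int}L$ because $\beta$ is bounded. ∎

Objects attached to a second maximally positive set $A'\subseteq B'$ carry a prime.

## 3 Order isomorphisms of cones in Banach spaces

In this section $V$ is any Banach space. The topology $\tau$ is either its norm topology or, if $V$ is the dual of a Banach space, its weak$^*$ topology. The Banach space of $\tau$-continuous linear functionals is denoted by $V^\tau$. Interiors and connected components always refer to the norm.

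We follow the strategy of [2, 3, 4], which is to extract a point map from an order isomorphism and prove that it preserves segments. Here the points have to be recognized without compactness, and only some segments are visible in the order.

**Definition 3.** A pair of nonzero $\tau$-closed convex cones $K\subseteq L$ is *admissible* if there are $u\in K\cap\operatorname{int}L$ and $\ell\in V^\tau$ with $\ell\ge0$ on $L$ and $\ell\ge\|\cdot\|$ on $K$.

By Lemma 4, a coercive maximally $q$-positive set gives an admissible pair, with $\ell=\beta(u,\cdot)$.

Fix an admissible pair, and let $[K,L]$ be the complete lattice of $\tau$-closed convex cones between $K$ and $L$. Note that $K\cap(-L)=\{0\}$ and that $\ell>0$ on $\operatorname{int}L$. Put
$$D=L\setminus K,\qquad K_z=K+\mathbb R_+z,\qquad\mathcal F=\{f\in V^\tau:f\ge\gamma\|\cdot\|\text{ on }K\text{ for some }\gamma>0\}.$$
The set $\mathcal F$ is convex and open.

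**Lemma 5.** *(i) For each $z\in D$, the set $\mathcal F$ contains functionals which are negative, zero and positive at $z$.*

*(ii) For $z_1,z_2\in L$, the cone $K+\operatorname{cone}(z_1,z_2)$ is $\tau$-closed.*

**Proof.** (i) Neither $z$ nor $-z$ lies in $K$. Separate each of them from $K$ and add a small positive multiple of $\ell$. A convex combination of the two resulting functionals vanishes at $z$.

(ii) Let a net $k_i+c_i$ converge to $v$, with $k_i\in K$ and $c_i\in\operatorname{cone}(z_1,z_2)$. The numbers $\|k_i\|\le\ell(k_i+c_i)$ are eventually bounded. So $f(c_i)$ is eventually bounded for every $f\in V^\tau$. As the $c_i$ lie in a finite-dimensional space, a subnet converges to some $c\in\operatorname{cone}(z_1,z_2)$, and $v-c\in K$. ∎

We call $C\in[K,L]$ *irreducible* if $C\ne K$ and $C$ is not the join of two strictly smaller elements.

**Lemma 6.** *The assignment $z\mapsto K_z$ is a bijection from the rays of $D$ onto the irreducible elements of $[K,L]$.*

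**Proof.** Let $z\in D$ and choose $f\in\mathcal F$ with $f(z)=0$. If $K_w=K_z$, write $w=k+sz$ and $z=k'+s'w$ with $k,k'\in K$ and $s,s'>0$. Then $f(k')+s'f(k)=0$. So $k=0$, and $w$ lies on the ray of $z$.

Suppose that $K_z=C_1\vee C_2$. Then $z$ is the limit of a net $(k_i^1+s_i^1z)+(k_i^2+s_i^2z)$, where $k_i^j\in K$, $s_i^j\ge0$ and $k_i^j+s_i^jz\in C_j$. Applying $f$ gives $\|k_i^j\|\to0$, so $s_i^1+s_i^2\to1$. Passing to a subnet, we obtain $z\in C_1$ or $z\in C_2$. Thus $K_z$ is irreducible.

Conversely, let $C$ be irreducible and put $C^+=\{f\in V^\tau:f\ge0\text{ on }C\}$. The convex set $\mathcal F$ contains $\ell\in C^+$ and is not contained in $C^+$. It therefore contains a boundary point $f_0$ of $C^+$. For every $\varepsilon>0$ there is then a unit vector $x\in C$ with $f_0(x)<\varepsilon$.

The Brøndsted–Rockafellar theorem [7] says that, for a proper lower semicontinuous convex function on a Banach space, each pair in the graph of the $\varepsilon$-subdifferential is within $\sqrt\varepsilon$, in both coordinates, of a pair in the graph of the subdifferential. Apply it to $-f_0\in\partial_\varepsilon\delta_C(x)$ in the norm case, and to $-x\in\partial_\varepsilon\delta_{C^+}(f_0)$ in the weak$^*$ case. For small $\varepsilon$ we obtain $z\in C\setminus\{0\}$ and $f\in C^+\cap\mathcal F$ with $f(z)=0$. In particular, $z\in D$.

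Assume that there is $w\in C\setminus K_z$. Separation and Lemma 5 give $g\in V^\tau$ with $g\ge0$ on $K$ and $g(z)>0>g(w)$. The cone $C$ is the union of
$$C_1=C\cap\{g\ge0\}\quad\text{and}\quad C_2=\overline{K+(C\cap\{g\le0\})}^{\,\tau}.$$
Clearly $w\notin C_1$. If $z=\lim(k_i+c_i)$ with $k_i\in K$ and $c_i\in C\cap\{g\le0\}$, then applying $f$ gives $k_i\to0$, whence $g(z)\le0$. So $z\notin C_2$. This contradicts irreducibility, and therefore $C=K_z$. ∎

**Remark 1.** Let $S,T$ be linear maps on a normed space, with $T$ injective. Suppose that $Sx=\kappa(x)Tx$ with $\kappa(x)>0$ on a nonempty open set. Then $S$ is a positive multiple of $T$. To see this, compare the values at $x$, $y$ and $(x+y)/2$ for independent $x,y$ in a ball.

**Proposition 7.** *Let $(K,L)$ and $(K',L')$ be admissible in $(V,\tau)$ and $(V',\tau')$, with $\dim V\ge4$. Let $\Xi:[K,L]\to[K',L']$ be an order preserving bijection and $U$ a component of $D$. Then there is an isomorphism $T:V\to V'$ such that $TU$ is a component of $D'$ and $\Xi(K_z)=K'_{Tz}$ for all $z\in U$. Moreover, $T$ is a homeomorphism for the weak topologies defined by $V^\tau$ and $(V')^{\tau'}$.*

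**Proof.** By Lemma 6, $\Xi$ induces a bijection $\varphi$ from the rays of $D$ onto those of $D'$. We write $\varphi(z)$ for the image of the ray of $z$. Then
$$z\in C\iff\varphi(z)\subseteq\Xi(C)\qquad(z\in D,\ C\in[K,L]).\tag{2}$$
We say that a linear map $T$ *induces* $\varphi$ on a set if $Tz\in\varphi(z)$ for all $z$ in that set.

*Step 1: segments.* Call $z_1,z_2\in D$ a *free pair* if they are independent and their span meets $K$ only at $0$. For arbitrary $z_1,z_2\in D$ put $P=\operatorname{cone}(z_1,z_2)$ and $J=K_{z_1}\vee K_{z_2}=K+P$. Every irreducible element contained in $J$ lies in some $K_c$ with $c\in P\setminus K$.

If the pair is free, the cones $K_c$ belonging to distinct rays of $P$ are incomparable. They are therefore exactly the maximal irreducible elements contained in $J$.

If the pair is not free, there are at most two such maximal elements. This is clear for dependent vectors. Otherwise take a nonzero $k\in K$ in their span, and let $c\notin K$ lie in the relative interior of $P$. For small $\varepsilon>0$, the vector $c-\varepsilon k$ lies on another ray of $P\setminus K$. Hence $K_c\subsetneq K_{c-\varepsilon k}$.

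It follows that $\varphi$ carries a free pair to a free pair, and the rays of the cone generated by the first onto those of the cone generated by the second.

*Step 2: hyperplanes.* Let $H=\ker f$ with $f\in\mathcal F$, and assume that $G=H\cap\operatorname{int}L$ is nonempty. We show that an injective linear map $T_H:H\to V'$ induces $\varphi$ on $G$. This is a form of the local fundamental theorem of projective geometry (cf. [2, Theorem 2.17] and [13]), and we include the argument.

Two vectors on distinct rays of $G$ form a free pair. Take independent $v_1,v_2,v_3\in G$ and $w_i\in\varphi(v_i)$. By Step 1, $\varphi$ maps the rays of $\operatorname{cone}(v_1,v_2,v_3)$ onto those of $\operatorname{cone}(w_1,w_2,w_3)$, and likewise for each pair of generators. The $w_i$ are independent. Otherwise their cone would be the union of the cones generated by pairs, contradicting the injectivity of $\varphi$. Scale them so that $w_1+w_2+w_3\in\varphi(v_1+v_2+v_3)$.

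Give the ray of $xv_1+yv_2+v_3$ the coordinates $(x,y)\in\mathbb R_+^2$, and do the same for the $w_i$. Step 1, applied to pairs containing $v_1$ or $v_2$, shows that $\varphi(x,y)=(\sigma_1(x),\sigma_2(y))$ with $\sigma_i(0)=0$ and $\sigma_i(1)=1$. The pair $v_3,\ v_1+v_2$ gives $w_1+w_2\in\varphi(v_1+v_2)$. The pair $xv_1+v_3,\ v_1+v_2$ then gives
$$\sigma_1(x+y)=\sigma_1(x)+\sigma_2(y).$$
So $\sigma_1=\sigma_2$ is additive and nonnegative, hence the identity. The pairs $v_3,\ xv_1+yv_2$ take care of the remaining face. Thus the linear map $v_i\mapsto w_i$ induces $\varphi$ on $\operatorname{cone}(v_1,v_2,v_3)\setminus\{0\}$.

Fix $z_0\in G$ and $w_0\in\varphi(z_0)$, and put $T_H(sz_0)=sw_0$ for $s>0$. For any other $x\in G$, let $T_Hx$ be the unique vector in $\varphi(x)$ with $w_0+T_Hx\in\varphi(z_0+x)$. By the preceding paragraph, $T_H$ is positively homogeneous, and $T_H(x+y)=T_Hx+T_Hy$ whenever $y\notin\operatorname{span}(z_0,x)$. If $y$ lies in this span, choose $v\in G$ outside it, using $\dim H\ge3$. Then
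$$T_H(x+y)+T_Hv=T_H(x+y+v)=T_Hx+T_H(y+v)=T_Hx+T_Hy+T_Hv.$$
Hence $T_H$ extends linearly to $H=G-G$. It is injective because $\varphi$ is.

*Step 3: neighbourhoods.* Let $z\in D\cap\operatorname{int}L$. Since $\mathcal F$ is open and $\dim V\ge4$, Lemma 5 gives independent $f_1,f_2,f_3\in\mathcal F$ vanishing at $z$. Put $H_i=\ker f_i$. By Remark 1, we can scale $T_{H_1}$ and $T_{H_2}$ to agree on $H_1\cap H_2$. They then define a linear map $T$ on $V=H_1+H_2$.

For $w$ near $z$, the functional $f=f_3-f_3(w)\ell/\ell(w)$ vanishes at $w$ and is close to $f_3$. So $f\in\mathcal F$, the functionals $f,f_1,f_2$ are independent, and $f$ takes both signs on $H_i\cap\operatorname{int}L$ for $i=1,2$. Thus $H=\ker f$ meets these two convex sets. By Remark 1, $T_H=\kappa_iT$ on $H\cap H_i$, with $\kappa_i>0$.

Since $H\cap H_1\cap H_2\ne\{0\}$, we have $\kappa_1=\kappa_2$. Since $H=(H\cap H_1)+(H\cap H_2)$, we get $Tw\in\varphi(w)$. Hence $T$ induces $\varphi$ near $z$. This also implies that $T$ is injective, so $\dim V'\ge4$.

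*Step 4: the component.* The set $U$ is open in $L$ and polygonally connected. Translating polygonal paths by small positive multiples of $u$ shows that $U^\circ=U\cap\operatorname{int}L$ is nonempty and connected. By Step 3 and Remark 1, a single injective linear map $T$ induces $\varphi$ on $U^\circ$.

Let $z\in U$. For small $\varepsilon>0$, the vectors $z+su$ with $0<s\le\varepsilon$ lie in $U^\circ$, and $K_z$ is the join of the cones $K_{z+su}$. Therefore $Tz\in L'$ and, by Lemma 5,
$$\Xi(K_z)=K'+\operatorname{cone}(Tz,Tz+\varepsilon Tu).$$
A fixed $w$ in this cone can be written as $k_\varepsilon+\alpha_\varepsilon(Tz+s_\varepsilon Tu)$, with $k_\varepsilon\in K'$, $\alpha_\varepsilon\ge0$ and $0\le s_\varepsilon\le\varepsilon$. As $\|k_\varepsilon\|\le\ell'(w)$ and $Tz\ne0$, the $\alpha_\varepsilon$ stay bounded when $\varepsilon\to0$. So $w\in K'_{Tz}$. Consequently $\Xi(K_z)=K'_{Tz}$, and $T$ induces $\varphi$ on $U$.

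The polygonally connected set $TU$ lies in a component $U'$ of $D'$. By symmetry, an injective linear map $S$ induces $\varphi^{-1}$ on $U'$, and $SU'\subseteq U$. By Remark 1, $TS$ is a positive multiple of the identity. Hence $T$ is bijective and $TU=U'$.

*Step 5: continuity.* Let $Q\subseteq U$ be a closed ball with centre $z$, and take $f'\in\mathcal F'$ with $f'(Tz)=0$. Put $g=f'\circ T$. By (2),
$$Q\cap\{g\ge0\}=Q\cap\Xi^{-1}(L'\cap\{f'\ge0\}),$$
which is $\tau$-closed. Reflecting in $z$ shows that $Q\cap\ker g$ is $\tau$-closed. Hence $\ker g$ is $\tau$-closed, by the Krein–Šmulian theorem in the weak$^*$ case. So $g\in V^\tau$.

These functionals $f'$ span the annihilator of $Tz$ in $(V')^{\tau'}$. Using two independent centres, we find that $f'\circ T\in V^\tau$ for all $f'\in(V')^{\tau'}$. The same argument applies to $T^{-1}$. Finally, $T$ is bounded by the closed graph theorem. ∎

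## 4 Enlargements of uniformly positive sets in Banach SSD spaces

We return to the cones of Section 2, with the norm topology and $\ell=\beta(u,\cdot)$. The first lemma describes where $K$ touches the boundary of $L$.

**Lemma 8.** *Let $A$ be maximally and uniformly $q$-positive.*

*(i) For all $R,\eta>0$ there is $M>0$ such that*
$$\|k-t(k)\hat a\|\le\eta\,t(k)+M\beta(k,\hat a)\qquad(k\in K,\ a\in A,\ \|a\|\le R).\tag{3}$$

*(ii) Let $f\in V^*\setminus\{0\}$ be nonnegative on $L$ and vanish at some $k\in K$ with $t(k)=1$. Then $k=\hat a$ for some $a\in A$, and $f$ is a positive multiple of $\beta(\hat a,\cdot)$.*

*(iii) For every $R>0$ there is $\rho>0$ such that $\operatorname{dom}\Phi_A$ contains the ball of radius $\rho$ about each $a\in A$ with $\|a\|\le R$.*

**Proof.** (i) For $a,c\in A$ with $\|a\|\le R$ we have
$$\|\hat c-\hat a\|\le(1+R\|\iota\|)\|c-a\|+q(c-a).$$
Thus (1), with a smaller $\eta$, gives (3) for $k\in\hat A$. For $k=e$ it holds if $M\ge1$. The left side of (3) is continuous and sublinear in $k$, and the right side is continuous and linear. So (3) holds on $K$.

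(ii) By (3), every functional $g=\beta(k',\cdot)$ with $k'\in K$ satisfies
$$\|g-g(e)\beta(\hat a,\cdot)\|\le\|\beta\|\big(\eta\,g(e)+Mg(\hat a)\big).\tag{4}$$
By the bipolar theorem, $f$ lies in the weak$^*$ closure of these functionals. Hence $f$ satisfies (4) too.

Put $R=\ell(k)+1$. The functional $\ell+nf-Rt$ is negative at $k$ and nonnegative at $e$. It is therefore negative at some $\hat a_n\in\hat A$. This gives $\|a_n\|\le R$ and $f(\hat a_n)\le R/n$. Since $\eta$ is arbitrary, (4) yields $f(e)\beta(\hat a_n,\cdot)\to f$. Hence $f(e)>0$ and $\beta(\hat a_n,k)\to0$. Now (3) gives $\hat a_n\to k$. As $A$ is closed, $k=\hat a$ for some $a\in A$, and $f=f(e)\beta(\hat a,\cdot)$.

(iii) Take $M$ from (1) with $\eta=1$, and choose $\rho$ with $\rho M\|\iota\|\le1$. If $\|b-a\|\le\rho$ and $c\in A$, then
$$\lfloor c,b\rfloor-q(c)=\lfloor a,b\rfloor-q(a)+\lfloor c-a,b-a\rfloor-q(c-a)\le\lfloor a,b\rfloor-q(a)+\rho\|\iota\|.$$
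Taking the supremum over $c$ proves the claim. ∎

**Lemma 9.** *Let $A$ be maximally and uniformly $q$-positive, and let $q$ be negative definite on a two-dimensional subspace $N$. Then $D=L\setminus K$ is nonempty and connected. Moreover, $L$ is the only closed convex cone containing $D$ as a relatively open subset.*

**Proof.** For $b\in\operatorname{dom}\Phi_A$ put $z_b=(b,\Phi_A(b),1)$. This is a boundary point of $L$, so a nonzero functional supports $L$ there. By Lemma 8(ii), $z_b\in D$ whenever $b\notin A$. The set $\Omega=\operatorname{int}\operatorname{dom}\Phi_A$ contains $A$, and $\Phi_A$ is continuous on it. Fix a nonzero $b_-\in N$. For $a\in A$ we have $a+sb_-\notin A$ when $s>0$, so
$$\hat a=\lim_{s\downarrow0}z_{a+sb_-}\in\overline{D\cap\partial L}.\tag{5}$$

Each translate of $N$ meets $A$ in at most one point. The quotient map $B\to B/N$ therefore restricts to an open map from $\Omega\setminus A$ onto the convex image of $\Omega$. Its fibres are open convex planar sets with at most one point removed. Both the image and the fibres are connected, so $\Omega\setminus A$ is connected.

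Any point of $D$ can be moved within $D$ into $\operatorname{int}L$ by adding a small multiple of $u$. It can then be rescaled to the form $(b,r,1)$ with $b\in\Omega\setminus A$. Since $e\in K$, the segment from this point down to $z_b$ stays in $D$. Hence $D$ is connected.

For the last assertion we use the following observation. Let $g$ be a continuous affine function on $B$ with $g\ge\|\cdot\|$ on $A$. For a suitable small $s$, the function $g_1=g+s\lfloor\cdot,b_-\rfloor$ is nonconstant and at least $\frac12\|\cdot\|$ on $A$. Its minimizing sequences in $A$ are bounded, so Lemma 8(iii) gives
$$\inf_{\operatorname{dom}\Phi_A}g_1<\inf_Ag_1.\tag{6}$$

Let $\tilde L$ be a closed convex cone in which $D$ is relatively open. By (5), $\hat A\subseteq\tilde L$. Suppose that $e\notin\tilde L$, and take $f\in V^*$ with $f\ge0$ on $\tilde L$ and $f(e)=-\ell(e)$. For $b\in\operatorname{dom}\Phi_A$ and large $s$, the vector $z_b+se$ lies in $L\setminus\tilde L\subseteq K$. Hence $\operatorname{dom}\Phi_A\subseteq\overline{\operatorname{co}}\,A$. On the other hand, $g(b)=(f+\ell)(\hat b)$ is affine and $g\ge\|\cdot\|$ on $A$. This contradicts (6). So $e\in\tilde L$, and $L=K\cup D\subseteq\tilde L$.

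Suppose now that $v\in\tilde L\setminus L$. The two cones coincide near every point of $D$, so (5) gives $\hat A\subseteq\partial\tilde L$. For $z\in\operatorname{int}L$, the open segment from $z$ to $v$ contains a point $w\in\partial L\cap\operatorname{int}\tilde L$. This point is not in $D$ and not on a ray of $\hat A$. Thus $w\in K$, and $t(w)=0$ by Lemma 8(ii). In particular $t(v)<0$, and we may assume that $t(v)=-1$. Then $w$ is a positive multiple of $z+t(z)v$. By density,
$$z+t(z)v\in K\qquad\text{for all }z\in L.$$
It follows that $L\cap\ker t\subseteq K$, and that $\beta(v,\hat a)=\beta(\hat a+v,\hat a)\ge0$ for $a\in A$.

The function $g(b)=\beta(u+t(u)v,\hat b)$ is affine, its linear part belongs to $\iota(B)$, and $g\ge\|\cdot\|$ on $A$. By (6), there are $c\in B$ and $b\in\operatorname{dom}\Phi_A$ with $\sigma:=\sup_{a\in A}\lfloor c,a\rfloor<\lfloor c,b\rfloor$. Then $(c,\sigma,0)\in L\cap\ker t\subseteq K$, whereas $\beta((c,\sigma,0),z_b)<0$. This contradicts $z_b\in L$. Therefore $\tilde L=L$. ∎

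**Definition 4.** Let $\mathcal G(A,A')$ be the set of isomorphisms $T:V\to V'$ such that
$$TK=K',\qquad TL=L',\qquad\beta'(Tv,Tw)=\beta(v,w)\quad\text{for all }v,w\in K.$$
For such a $T$, define $\Gamma_T:\mathbb E_c(A)\to\mathcal H(A')$ by $C_{\Gamma_T(E)}=TC_{\Lambda_E}$.

The bijection of Theorem 1 is $\Gamma_I$, where $I$ is the identity. We can now state the main result.

**Theorem 10.** *Let $A\subseteq B$ and $A'\subseteq B'$ be maximally positive sets in Banach SSD spaces. Assume that $A$ is uniformly $q$-positive, that $A'$ is coercive, and that $q$ is negative definite on some two-dimensional subspace of $B$.*

*(i) The order reversing bijections $\mathbb E_c(A)\to\mathcal H(A')$ are exactly the maps $\Gamma_T$ with $T\in\mathcal G(A,A')$, and distinct $T$ give distinct maps.*

*(ii) If $A$ lies in no closed hyperplane, then $\mathcal G(A,A')$ consists exactly of the isomorphisms $T$ with $TK=K'$ and $\beta'(Tv,Tw)=\beta(v,w)$ for all $v,w\in V$.*

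**Proof.** (i) Each $\Gamma_T$ is an order reversing bijection by Theorem 1 and Lemma 4. If $\Gamma_S=\Gamma_T$, then $K'_{Sz}=K'_{Tz}$ for all $z\in D$. By Lemma 6 and Remark 1, $S$ is a positive multiple of $T$. The factor is $1$ because both maps preserve the value $\beta(\hat a,e)=1$.

Let $\Gamma$ be any order reversing bijection. Then $\Xi(C_{\Lambda_E})=C_{\Gamma(E)}$ defines an order preserving bijection $[K,L]\to[K',L']$. By Lemma 9, Proposition 7 applies with $U=D$. It gives an isomorphism $T$ with $\Xi(K_z)=K'_{Tz}$ on $D$, and $TD=D'$ by Lemma 6. The cone $T^{-1}L'$ contains $D$ as a relatively open subset, so it equals $L$. Consequently $TK=K'$, and (2) shows that $\Xi(C)=TC$ for every $C\in[K,L]$.

It remains to recover the bilinear form. Put
$$\tilde\beta(v,w)=\beta'(Tv,Tw),\qquad Z=T^{-1}(\hat A'\cup\{e'\}).$$
Then $\tilde\beta(z,z)=0$ on $Z$, and $K=\overline{\operatorname{cone}}\,Z$. In particular, a continuous linear functional which is negative somewhere on $K$ is negative somewhere on $Z$.

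Let $a\in A$. The functional $\beta(\hat a,\cdot)-t/n$ is negative at $\hat a$, hence at some $z_n\in Z$. Then $t(z_n)>0$, and (3) gives $z_n/t(z_n)\to\hat a$. Thus $\tilde\beta(\hat a,\hat a)=0$. The functional $\tilde\beta(\hat a,\cdot)$ is nonnegative on $L$ and positive at $T^{-1}u'$. By Lemma 8(ii),
$$\tilde\beta(\hat a,\cdot)=\kappa(a)\beta(\hat a,\cdot)\quad\text{with }\kappa(a)>0.$$
Symmetry of the two forms gives $\kappa(a)q(a-c)=\kappa(c)q(a-c)$ for $a,c\in A$. Since $A$ is strictly $q$-positive, $\kappa$ is constant. After rescaling $T$, we have $\tilde\beta=\beta$ on $Y\times V$, where $Y$ is the closed linear span of $\hat A$.

To obtain $\tilde\beta=\beta$ on $K\times K$, we only need $\tilde\beta(e,e)=0$. This is clear if $e\in Y$. Otherwise choose $g\in V^*$ with $g=0$ on $Y$ and $g(e)=1$. The map $k\mapsto k-g(k)e$ sends $\hat A\cup\{e\}$ into $K$, and hence sends $K$ into $K$. The functional
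$$k\mapsto\ell(k-g(k)e)-g(k)/n$$
is negative at $e$, so it is negative at some $z_n\in Z$. Thus $\|z_n-g(z_n)e\|<g(z_n)/n$ and $z_n/g(z_n)\to e$. This proves that $\tilde\beta(e,e)=0$. Therefore $T\in\mathcal G(A,A')$ and $\Gamma=\Gamma_T$.

(ii) The hypothesis says that $K$ spans a dense subspace of $V$. So every $T\in\mathcal G(A,A')$ preserves the forms on all of $V$. Conversely, if $T$ preserves the forms and $TK=K'$, then $TL=L'$ by the definition of $L$. ∎

The next two corollaries express the theorem directly in terms of $A$ and its enlargements.

**Corollary 11.** *Under the hypotheses of Theorem 10, suppose that $\mathbb E_c(A)$ and $\mathbb E_c(A')$ are isomorphic as ordered sets. Then there are a set $A_0\subseteq A$ omitting at most one point, a continuous injection $m:A_0\to A'$ and a function $\omega:A_0\to(0,\infty)$ such that*
$$q(a-c)=\omega(a)\,\omega(c)\,q'(m(a)-m(c))\qquad(a,c\in A_0).\tag{7}$$
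*In particular, $m$ preserves the cross-ratio*
$$\frac{q(a_1-a_2)\,q(a_3-a_4)}{q(a_1-a_3)\,q(a_2-a_4)}$$
*of any four distinct points. If $A'$ is also uniformly positive, then $m$ is a homeomorphism onto $A'$ with at most one point removed.*

**Proof.** By Theorems 1 and 10 there is $T\in\mathcal G(A,A')$. Put $\omega(a)=t'(T\hat a)\ge0$ and $A_0=\{\omega>0\}$. If $\omega(a)=0$, then $t'\circ T$ is a positive multiple of $\beta(\hat a,\cdot)$ by Lemma 8(ii). So $\omega>0$ at all other points of $A$.

For $a\in A_0$, the vector $T\hat a\in L'$ is null. By Lemma 4(ii), $T\hat a=\omega(a)\widehat{m(a)}$ with $m(a)\in A'$. This defines a continuous injection satisfying (7). If $A'$ is uniformly positive, the same construction for $T^{-1}$ gives the inverse of $m$. ∎

**Corollary 12.** *Under the hypotheses of Theorem 10(ii), every order reversing bijection $\Gamma:\mathbb E_c(A)\to\mathcal H(A')$ satisfies*
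$$E\text{ is additive}\iff\Gamma(E)^@\le\Gamma(E).$$

**Proof.** The inequality $h^@\le h$ means that $h(b)+h(c)\ge\lfloor b,c\rfloor$ for all $b,c$. Equivalently, $\beta\ge0$ on $C_h\times C_h$. Now apply Theorem 1(iii) and Theorem 10(ii). ∎

Thus the additivity criterion of [6] holds here for every order reversing bijection.

**Example 13.** (a) Let $B$ be a Hilbert space of dimension at least two, $q=-\frac12\|\cdot\|^2$ and $A=\{0\}$. Then $\mathcal H(A)$ consists of the nonnegative lower semicontinuous convex functions vanishing at $0$. We have $K=\{0\}\times\mathbb R_+^2$ and $L=B\times\mathbb R_+^2$. The members of $\mathcal G(A,A)$ are
$$(b,r,t)\mapsto(Sb,\lambda r,t/\lambda)\quad\text{and}\quad(b,r,t)\mapsto(Sb,\lambda t,r/\lambda),$$
where $\lambda>0$ and $S$ is an automorphism of $B$. For $B=\mathbb R^n$ these are the two families of order isomorphisms found in [4].

(b) Uniform positivity cannot be replaced by coercivity. Let $A$ be the graph of the normal cone operator of the closed unit ball $Q\subseteq\mathbb R^n$. It is coercive, and $\Phi_A(x,x^*)=\delta_Q(x)+|x^*|=\Phi_A^@(x,x^*)$. Theorem 1(ii) then gives $\mathcal H(A)=\{\Phi_A\}$, a known fact (see [1]). The ordered sets obtained for different $n$ are isomorphic, but the spaces $V$ are not.

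(c) Coercivity of $A'$ cannot be omitted. Let $\dim B<\infty$, $B'=B\times\mathbb R$, $q'(b,s)=q(b)$ and $A'=A\times\mathbb R$. Each member of $\mathcal H(A')$ is constant on a line $\{a\}\times\mathbb R$, hence independent of $s$. So $\mathcal H(A')$ and $\mathcal H(A)$ are order isomorphic, although $\dim V'\ne\dim V$.

(d) The negative definite plane cannot be omitted. Let $B=\mathbb R^2$, $q(x,y)=\frac12(x^2-y^2)$ and $A=\mathbb R\times\{0\}$, so that $\Phi_A(x,y)=x^2/2$. For $h\in\mathcal H(A)$, the function $h(x,\cdot)$ is minimal at $0$. Therefore
$$\tilde h(x,y)=\max\big\{h(x,\max\{y,0\}),\ h(-x,\min\{y,0\})\big\}$$
belongs to $\mathcal H(A)$. The map $h\mapsto\tilde h$ is an order preserving involution. It fixes the cones $K_z$ whose generator has $y>0$ and reflects those with $y<0$. By Remark 1, no linear map induces it.

We close the section with the uniqueness statement. Let $B=\mathbb R^p\times\mathbb R^n$ and $q(x,y)=\frac12(|x|^2-|y|^2)$. The maximally $q$-positive sets are the graphs of the $1$-Lipschitz maps $F:\mathbb R^p\to\mathbb R^n$ (cf. [11, Proposition 34]). Under locally uniform convergence these maps form a completely metrizable space $\mathcal N$. For $p=n$, the change of variables $(x,x^*)\mapsto(x+x^*,x-x^*)/\sqrt2$ identifies the maximally monotone operators on $\mathbb R^n$ with $\mathcal N$.

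**Theorem 14.** *Let $p\ge1$ and $n\ge2$. For all $F$ in a dense $G_\delta$ subset of $\mathcal N$, the map $E\mapsto\Lambda_E$ is the only order reversing bijection $\mathbb E_c(A)\to\mathcal H(A)$, where $A$ is the graph of $F$.*

**Proof.** Let $O(\beta)$ be the group of linear automorphisms of $V$ preserving $\beta$. Consider the following conditions:

(a) $A$ is strictly $q$-positive;

(b) $A$ lies in no hyperplane;

(c) no $T\in O(\beta)\setminus\{I\}$ satisfies $\beta(Tv,w)\ge0$ for all $v,w\in\hat A\cup\{e\}$.

Condition (a) defines a $G_\delta$ set and (b) an open set. The inequalities in (c) are closed conditions on $(T,F)$, and $O(\beta)\setminus\{I\}$ is $\sigma$-compact. So (c) also defines a $G_\delta$ set. By Lemma 3 and Theorem 10, the three conditions together imply the desired uniqueness. It remains to show that they hold on a dense set.

By mollifying and scaling, we may start from a smooth $F_0$ with Lipschitz constant less than $1$. Put $d=\dim V$. Choose smooth compactly supported functions $\chi_1,\dots,\chi_{2d}$ on $\mathbb R^p$ with disjoint supports, where $\chi_j=1$ near a point $x_j^0$. For every nonempty open $W\subseteq B$, the vectors $\hat b$ with $b\in W$ span $V$. We can therefore choose $a_j=(x_j,y_j)$ arbitrarily close to $(x_j^0,F_0(x_j^0))$ so that both $\hat a_1,\dots,\hat a_d$ and $\hat a_{d+1},\dots,\hat a_{2d}$ are bases of $V$. Fix a nonzero $y_0\in\mathbb R^n$ and set
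$$F(x)=F_0(x)+\sum_{j=1}^{2d}\chi_j(x)\big(y_j-F_0(x_j)+\varepsilon|x-x_j|^{j+1/2}y_0\big).$$
If the $a_j$ are close enough and $\varepsilon>0$ is small, then $F$ is close to $F_0$ and has Lipschitz constant less than $1$. Its graph $A$ contains the $a_j$, so (a) and (b) hold.

A Lipschitz graph has no nonzero vertical tangent vector. By the inverse function theorem, it is a $C^j$ submanifold near a point exactly when the map is $C^j$ there. Thus $A$ is of class $C^j$ but not $C^{j+1}$ near $a_j$, and it is smooth near all its other points.

Let $T\in O(\beta)$ satisfy the inequalities in (c). Then $T$ and $T^{-1}$ map $\hat A\cup\{e\}$ to null vectors of $L$. If $v\in L$ is null and $w\in L$, then $\beta(v+sw,v+sw)\ge0$ for all $s>0$, so $\beta(v,w)\ge0$. As $\beta$ is nondegenerate, the bipolar theorem gives $v\in K$. Hence $TK=K$ and $T\in\mathcal G(A,A)$.

The formula $T\hat b=\omega(b)\widehat{m(b)}$ defines a diffeomorphism between the open sets $\{b:t(T\hat b)>0\}$ and $\{b:t(T^{-1}\hat b)>0\}$. By the proof of Corollary 11, it matches their intersections with $A$, and the first set omits at most one point of $A$. Diffeomorphisms preserve the differentiability class of a submanifold. So $m(a_j)=a_j$ for all but at most one $j$.

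For distinct such indices $i,j$, formula (7) gives $\omega(a_i)\omega(a_j)=1$. There are at least three of them, so all these factors equal $1$. Thus $T$ fixes one of the two bases, and $T=I$. This proves (c). ∎

## 5 Order preserving bijections and reflexivity

Suppose that $\iota'$ is bijective. By Theorem 1(ii) and the Fenchel–Moreau theorem, $h\mapsto h^@$ is then an order reversing involution of $\mathcal H(A')$. Under the hypotheses of Theorem 10, the order preserving bijections $\mathbb E_c(A)\to\mathcal H(A')$ are therefore exactly the maps $E\mapsto\Gamma_T(E)^@$. For the generic sets of Theorem 14, the only one is $E\mapsto\Lambda_E^@$.

We now show that no map can replace conjugation in a nonreflexive space. Uniform positivity is not needed for this.

**Theorem 15.** *Let $A\subseteq B$ and $A'\subseteq B'$ be coercive maximally positive sets in Banach SSD spaces, with $\dim B\ge2$. Assume that $\mathbb E_c(A)$ has more than one element. If there is an order preserving bijection $\mathbb E_c(A)\to\mathcal H(A')$, then $B$ and $B'$ are reflexive.*

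**Proof.** For a cone $C\subseteq V'$ put $C^+=\{f\in(V')^*:f\ge0\text{ on }C\}$. The pair $((L')^+,(K')^+)$ is admissible for the weak$^*$ topology. Indeed, $\ell'\in(L')^+\cap\operatorname{int}(K')^+$. Evaluation at $u'$ is nonnegative on $(K')^+$, and it dominates a positive multiple of the norm on $(L')^+$ because $u'\in\operatorname{int}L'$.

By the bipolar theorem and Lemma 4, $h\mapsto C_h^+$ is an order preserving bijection from $\mathcal H(A')$ onto the lattice of weak$^*$ closed convex cones between $(L')^+$ and $(K')^+$. The hypothesis thus gives an order preserving bijection from $[K,L]$ onto this lattice.

Since $K\ne L$, Proposition 7 yields an isomorphism $V\to(V')^*$ which is a homeomorphism from the weak topology to the weak$^*$ topology. The closed unit ball of $V$ is therefore weakly compact. So $V$ and $(V')^*$ are reflexive, and hence so are $B$ and $B'$. ∎

**Corollary 16.** *Let $X$ be a nonzero Banach space and $A\subseteq X\times X^*$ a coercive maximally monotone set with more than one closed enlargement. Then there is an order preserving bijection $\mathbb E_c(A)\to\mathcal H(A)$ if and only if $X$ is reflexive.*

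**Proof.** Necessity follows from Theorem 15. If $X$ is reflexive, then $\iota$ is bijective and $E\mapsto\Lambda_E^@$ is such a bijection. ∎

**Remark 2.** In every nonzero Banach space, Corollary 16 applies to the graph $A$ of the duality mapping. Indeed, $\Phi_A(x,0)=\|x\|^2/4$, so $\Phi_A$ differs from the representative function $\frac12\|x\|^2+\frac12\|x^*\|^2$. For the class of all proper lower semicontinuous convex functions on $X$, the necessity of reflexivity for an order reversing bijection onto itself was proved by Cheng and Luo [10].
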